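# The Multi-Depot Rural Postman Problem with Few Depots and Few Required Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the undirected Multi-Depot Rural Postman Problem, each of $k$ depots must operate a non-empty closed route, which may pass through other depots. Together the routes must cover a set of required edges forming $p$ connected components. We ask whether the problem is tractable for fixed $k$ and $p$, as the single-depot problem is for fixed $p$. There are three results: *i)* if a vector of edge traversals satisfies parity and connectivity but cannot be split into one route per depot, then this is certified by a contraction whose number of edges is bounded in terms of $k$ alone; *ii)* for fixed $k$ and $p$, the problem has a randomized polynomial-time algorithm for polynomially bounded integer costs, and a randomized fully polynomial approximation scheme for arbitrary non-negative costs; *iii)* the problem is W[1]-hard with parameter $k+p$, even for costs at most $4k$, whereas the single-depot problem with such costs has a randomized fixed-parameter algorithm.

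**Key words:** Arc routing; multiple depots; edge-disjoint paths; Pfaffians; parameterized complexity.

## 1 Introduction

The aim of this paper is to determine the algorithmic price of one requirement of the Multi-Depot Rural Postman Problem (MDRPP), namely that every depot has a route of its own. We follow the definition of Fernández, Laporte and Rodríguez-Pereira [5].

With one depot, a vector of edge traversals describes a route as soon as it satisfies parity and connectivity. An example in [5] shows that with several depots such a vector may fail to split into routes. This raises two questions. How complicated can the reason for such a failure be? And can one still optimize efficiently when there are few required components? For the single-depot Rural Postman Problem (RPP), it suffices to guess a few connecting edges and then correct parity by matching. With several depots, whether the result splits can depend on arbitrarily many matching edges. For instance, if three routes must all get from one end of a long required path to the other, then every edge of that path has to be repeated or bypassed.

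Exact algorithms for the MDRPP are based on branch-and-cut [5, 6], and we know of no polynomial bound for it with a fixed number of components. For a single vehicle, such a bound goes back to Frederickson [7]. Gutin, Wahlström and Yeo [10] solve the RPP with $p$ components and polynomially bounded costs in randomized time $2^p$ times a polynomial. Deppert, Kaul and Mnich [4] reduce the variant in which depots may stay unused to $2^{O(p\log p)}$ single-depot instances. In that variant the splitting question does not arise. When all edges are required, fixed-parameter algorithms are known for $k$ non-empty closed walks without prescribed depots [9], and for one walk in a mixed graph with $k$ arcs [8].

Deciding whether a *given* vector splits is an edge-disjoint paths problem, which is polynomial for fixed $k$ by Robertson and Seymour [15]. Kawarabayashi and Kobayashi [12] simplify that algorithm for Eulerian graphs by excluding high degrees, small cuts and large clique minors. These results do not optimize over the vector.

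Our contributions are the following.

*i)* Every failure to split is certified by a contraction whose number of edges is bounded in terms of the number $k$ of depots (Theorem 3.2).

*ii)* For each fixed $k$, a randomized algorithm solves the MDRPP with polynomially bounded integer costs in time $3^p$ times a polynomial. For arbitrary non-negative costs it yields an approximation scheme (Theorem 4.1).

*iii)* The MDRPP is W[1]-hard with parameter $k+p$. Under the Exponential Time Hypothesis (ETH), the degree of the polynomial of a deterministic algorithm cannot be $o(k/\log k)$ (Theorem 5.1).

Several ideas come from earlier work. The first half of the proof of Theorem 3.1 follows the strategy of [12]. Cancellation in characteristic two is used for connectivity in [3], and is combined with Pfaffians in [10]. The principle that small minimal cuts between terminals form a structure of bounded width is due to Marx, O'Sullivan and Razgon [14], and was applied to a postman problem in [8].

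Section 2 gives the definitions and the results we quote. Section 3 bounds the obstructions, Section 4 presents the algorithm, and Section 5 proves hardness. Conclusions follow in Section 6.

## 2 Formal definition and properties

An instance consists of a connected loopless undirected graph $G=(V,E)$ with $m$ edges, non-negative integer costs $c$, a non-empty set $R\subseteq E$ of required edges forming $p$ components, and a set $D\subseteq V$ of $k\ge1$ depots. A *route* of $d\in D$ is a closed walk through $d$ with at least one edge. It may visit other depots. The MDRPP asks for one route per depot, covering $R$ at minimum total cost.

It is further assumed in [5] that every vertex lies in a required component, that no component has two depots, and that no two depots are adjacent. In that setting $k\le p$. Our positive results need none of these assumptions, and our hard instances satisfy all of them. Adding unrequired edges that represent shortest paths, as is done in [5], does not change the optimal value.

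### 2.1 Networks

A *network* $N$ is a multigraph, possibly with loops, together with a set of *legs*, each attached to one vertex. For a vertex set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$. The network $N[S]$ is the subgraph induced by $S$, whose legs are the legs of $N$ at $S$ and the edges of $\delta(S)$. We write $b(S)$ for its number of legs.

A network is *even* if $b(\{v\})$ is even for every vertex $v$. Then every $b(S)$ is even. A network is *grounded* if each of its components has a leg. A path or trail *joins* two legs if it runs between their vertices; it may have length zero.

We often use the following observation, called *absorption*. Suppose that edge-disjoint trails join all the legs of a grounded even network in pairs. The unused edges form a graph with even degrees, and each of its components meets one of the trails. By inserting Euler tours, the trails can therefore be extended so that they partition the edge set.

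### 2.2 Known results

**K1)** ([15, Section 5]) Let $Z$ be a set of $2h$ vertices of a graph, and let $F_1,\dots,F_{3h}$ be disjoint, connected, pairwise adjacent vertex sets. Suppose that for no $i$ is there a set of fewer than $2h$ vertices, disjoint from $F_i$, that meets all paths from $F_i$ to $Z$. Then for every partition of $Z$ into pairs there are vertex-disjoint paths joining the pairs.

**K2)** ([1, Theorem 1.2]) For every $t>1$, every 4-edge-connected multigraph of sufficiently large treewidth contains an immersion of the $t\times t$ grid. In particular, the grid vertices are mapped to distinct vertices, and the grid edges to edge-disjoint paths between the corresponding images.

**K3)** (Important cuts, [2, Section 8.2]) For distinct vertices $s,z$ of a multigraph and an integer $r\ge 0$, there is a family of at most $4^r$ sets $U'$, each with $s\in U'$, $z\notin U'$ and $|\delta(U')|\le r$, with the following property. Every connected set $U$ with $s\in U$, $z\notin U$ and $|\delta(U)|\le r$ is contained in a member of the family.

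## 3 Obstructions to splitting

### 3.1 Hubs

A non-empty set $S$ is a *hub* if, for every partition of the legs of $N[S]$ into pairs, there are edge-disjoint paths in $N[S]$ joining the pairs. For the purpose of routing edge-disjoint paths, a hub behaves like a single vertex.

**Theorem 3.1** *For every $k\ge 1$ there is an integer $q=q(k)\ge1$ such that every even network with at most $2k$ legs and more than $q$ edges has a hub spanning at least one edge.*

**Proof:** Let $N$ be an even network with at most $2k$ legs in which no hub spans an edge. We bound its number of edges. Delete the vertices that meet no edge, together with their legs. Since a single vertex is a hub, there are no loops.

*a) Every non-empty set $S$ has $b(S)\ge4$.*

Suppose that $b(S)\le2$. By parity, the legs of $N[S]$ lie in one component, so $S$ is a hub and spans no edge. Hence any $v\in S$ has $b(\{v\})\le2$. Take an edge $uv$. All legs of $N[\{u,v\}]$, except at most one, are attached to $u$. So $\{u,v\}$ is a hub, a contradiction.

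*b) There are no $5k$ edge-disjoint connected subgraphs, each with an edge, any two of which share a vertex.*

Suppose there are. Among the sets containing all vertices of at least one of them, choose $S$ with $b(S)=2h$ minimum. The whole vertex set is a candidate, so $h\le k$. All $5k$ subgraphs meet $S$, and at most $2k$ use an edge of $\delta(S)$. Thus at least $3h$ of them, say $F_1,\dots,F_{3h}$, lie in $N[S]$.

Form the graph whose vertices are the edges and legs of $N[S]$, two being adjacent if they share a vertex of $S$. Let $Z$ be the set of legs. The edge sets of the $F_i$ are disjoint, connected and pairwise adjacent in this graph. Suppose that a set $C$ with $|C|<2h$, disjoint from $F_i$, meets all paths from $F_i$ to $Z$. Let $S'$ be the vertex set of the component of $N[S]-C$ containing $F_i$. Every leg of $N[S']$ belongs to $C$, so $b(S')<2h$, contrary to the choice of $S$. Hence K1 applies and shows that $S$ is a hub, a contradiction.

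*c) There are a constant $w=w(k)$ and a strictly increasing chain of at least $\log_2(|V(N)|+1)$ non-empty sets $S$ with $b(S)\le w$.*

By b), each vertex meets fewer than $5k$ edges. If there are legs, turn them into edges leading to one new vertex. By a), the resulting graph is 4-edge-connected. Suppose it contained an immersion of the $7k\times7k$ grid. The images of "row $i$ together with column $i$" would be $7k$ edge-disjoint connected subgraphs meeting pairwise. At most $2k$ of them use a new edge, which contradicts b). By K2, the treewidth of $N$ is therefore at most some $g=g(k)$.

Take a nice tree decomposition of width at most $g$, with empty bags at the root and the leaves (see [2]). For a node $x$, let $S_x$ consist of the vertices that occur below $x$ but not in its bag. Every edge leaving $S_x$ ends in that bag, so
$$b(S_x)\le w:=5k(g+1)+2k.$$
Each non-leaf node $x$ has a child $y$ with $S_y\subseteq S_x$ and $|S_x|\le2|S_y|+1$. Following such children from the root gives the chain.

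*d) Such chains have bounded length.*

Let $\nu(a)$ be the largest number of sets in a strictly increasing chain of non-empty sets with $b(S)\le a$. By a), $\nu(3)=0$. Put $\ell=2w^3$ and $\mu=\ell^{w^2}$. We show that
$$\nu(a)<(\mu+1)\big(\nu(a-1)+2k+1\big)\qquad(4\le a\le w).\tag{1}$$
Together with c) and the degree bound, this proves the theorem.

If (1) fails, a chain for $a$ contains $\nu(a-1)+2k+1$ disjoint blocks of $\mu+1$ consecutive sets. At most $\nu(a-1)$ blocks admit a set $X$ with $b(X)<a$ lying between their first and last members, since such sets from different blocks form a strictly increasing chain. At most $2k$ blocks have a leg of $N$ in the difference of their last and first members. Let $S_0\subset\dots\subset S_\mu$ be a block of neither kind. Call the sets $U_j=S_j\setminus S_{j-1}$ *layers*.

All cuts $\delta(S_j)$ have the same size $r\le w$, which is positive by a) applied to $U_1$. They are minimum cuts between $S_0$ and the complement of $S_\mu$. Menger's theorem gives $r$ edge-disjoint paths between these two sets. Each path crosses each $\delta(S_j)$ exactly once, and all edges of these cuts are used. The portions of the paths in $U_j$ therefore join the legs of $N[U_j]$ in pairs.

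By a), every component of $N[U_j]$ has at least four legs. Absorption in each layer turns the paths into trails, called *strands*, which visit the layers in increasing order and cover all edges incident with a layer. In every layer, some two strands share a vertex.

For an interval $I$ of layers, let $\Gamma(I)$ be the simple graph on the strands in which two are adjacent if they share a vertex in a layer of $I$. Start with all $\mu$ layers and divide the current interval into $\ell$ equal subintervals. If one of them has a strictly smaller graph, pass to it and repeat. There are fewer than $w^2$ such steps. We reach an interval $I$ divided into $\ell$ subintervals, called *stages*, each with the same graph $\Gamma=\Gamma(I)$.

Choose a component $K$ of $\Gamma$ with $h\ge2$ strands. Let $S$ be the set of vertices that these strands visit in the layers of $I$. No other strand visits $S$. Hence $N[S]$ has exactly $2h$ legs, an entrance and an exit for each strand of $K$. Each of these strands visits every stage, so $S$ spans an edge. We obtain a contradiction by showing that $S$ is a hub.

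Consider a pairing of the legs of $N[S]$. It has as many entrance–entrance pairs as exit–exit pairs. Choose a bijection $\sigma$ from entrances to exits that agrees with the entrance–exit pairs and maps each entrance–entrance pair onto an exit–exit pair.

Send a token from each entrance along its strand. In each stage, the tokens on any one chosen edge of $K$ pass through a common vertex, where they may exchange strands. As $K$ is connected, any rearrangement of the tokens takes at most $h^2$ exchanges. For each entrance–entrance pair in turn, bring its two tokens onto an edge of $K$ and let them meet in the next stage. Finally, rearrange the tokens so that they leave according to $\sigma$. This takes at most $\frac h2(h^2+1)+h^2\le\ell$ stages.

The tokens trace edge-disjoint trails. For each entrance–entrance pair, cut its two trails at their meeting vertex, and join the two initial parts and the two final parts. The resulting trails contain paths realizing the pairing. Thus $S$ is a hub. ■

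### 3.2 Barriers and contractions

Let the legs of a network be partitioned into pairs. An edge set $Y$ is a *barrier* if the pairs cannot be joined by paths in such a way that every edge of $Y$ lies on at most one path. Edges outside $Y$ may be shared freely. Supersets of barriers are barriers, and edge-disjoint paths exist exactly when there is no barrier.

**Proposition 3.1** *Let $Y$ be an inclusion-minimal barrier of an even network with at most $k$ pairs of legs. Then $|Y|\le q$. Moreover, for each $e\in Y$, the component containing $e$ can be partitioned into two connected sets $U$ and $\bar U$, each carrying a leg, such that $e\in\delta(U)\subseteq Y$.*

**Proof:** Contract all edges outside $Y$. This gives an even network $Q$ with edge set $Y$. A subset of $Y$ is a barrier of $Q$ if and only if it is a barrier of the original network. Hence, for each $e\in Y$, the pairs can be joined in $Q$ by paths that share only $e$, and some of these paths contain $e$.

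If $|Y|>q$, choose $e$ inside a hub of $Q$. After the hub is shrunk to a vertex, the pairs can be joined by edge-disjoint paths. These can be completed inside the hub, by pairing its unused legs arbitrarily. So $Y$ is not a barrier, a contradiction.

For the second statement, take a path of $Q$ through $e$ that joins two legs. Extend it to a spanning tree of its component and delete $e$. The preimages of the two subtrees are $U$ and $\bar U$. ■

**Remark 3.1** Evenness is needed. Take a ladder with a leg at each corner, and pair diagonally opposite corners. All degrees, counting legs, equal three, so planarity excludes edge-disjoint paths. Sharing any single rung makes routing possible, so every barrier contains all rungs.

**Remark 3.2** A minimal barrier need not be a single cut. A classical example (see [16, Chapter 70]) is $K_{2,3}$, with a pair of legs for every two vertices on the same side. It is even and satisfies the cut condition, but its four paths would need eight edges.

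We now return to the MDRPP. For $z\in\mathbb Z_+^E$, let $H$ be the multigraph with $z_e$ copies of each edge $e$. We say that $z$ *splits* if it is the sum of the traversal vectors of $k$ routes, one per depot. For a partition $\Pi$ of $V$, the graph $H/\Pi$ is obtained by shrinking each class and deleting loops.

An *obstruction* is a pair $(\Pi,D')$, with $D'\subseteq D$, such that each $d\in D'$ is a singleton class and $H/\Pi$ has no edge-disjoint cycles $C_d$, $d\in D'$, with $d$ on $C_d$. Two parallel edges count as a cycle.

**Theorem 3.2** *Suppose that all degrees of $H$ are even and that every component of $H$ with an edge contains a depot. Then $z$ fails to split if and only if there is an obstruction $(\Pi,D')$ for which $H/\Pi$ has at most $2k^2+(2k)^kq(k)$ edges.*

**Proof:** If $z$ splits, the images of the routes in $H/\Pi$ contain the required cycles, so there is no obstruction.

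Suppose that $z$ does not split. Let $D'$ be the set of depots of degree less than $2k$. We claim that $H$ has no edge-disjoint cycles $C_d$, $d\in D'$, with $d$ on $C_d$. Otherwise, cycles for the remaining depots could be added one at a time: fewer than $k$ cycles leave an unused edge at such a depot, and the unused edges form a graph with even degrees. Inserting Euler tours of the leftover components would then split $z$.

Consider a choice of distinct edges $e_d\in\delta(\{d\})$, $d\in D'$. Replace each $e_d$ by a pair of legs at its ends. The resulting network is even and, by the claim, has a barrier. By Proposition 3.1 it has one with at most $q$ edges.

Let $Y$ consist of all edges incident with $D'$, together with one such barrier for each of the at most $(2k)^k$ choices. Let $\Pi$ be the partition into components of $H-Y$. All edges of $H/\Pi$ belong to $Y$, which gives the size bound.

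Suppose that $H/\Pi$ had the cycles $C_d$. Choose $e_d$ on $C_d$ and incident with $d$. Using edges outside $Y$, lift each $C_d-e_d$ to a path of $H$ between the ends of $e_d$. These paths avoid all chosen edges and share no edge of $Y$. This is impossible, since $Y$ contains a barrier for this choice. ■

## 4 Algorithm for a fixed number of depots

Let $c_{\max}$ be the largest edge cost.

**Theorem 4.1** *For every $k$ there is a constant $a_k$ for which the following randomized algorithms exist for the MDRPP with $k$ depots. Each succeeds with probability at least $2/3$.*

*i) An algorithm that finds an optimal solution in time $3^p\,m^{a_k}(c_{\max}+1)^{O(1)}$.*

*ii) An algorithm that, given $0<\varepsilon\le1$, finds a solution of cost at most $1+\varepsilon$ times the optimum in time $3^p\,m^{a_k}\big(\varepsilon^{-1}\log(c_{\max}+2)\big)^{O(1)}$.*

We encode solutions as perfect matchings, express feasibility as a sum modulo two over edge sets, and evaluate this sum by dynamic programming over small cuts.

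### 4.1 Reduction to matchings

In an optimal solution, mark one traversal of each required edge. A route with no marked traversal can be replaced by two traversals of a cheapest edge at its depot. Let $t_1,\dots,t_h$ be the other depots. For each $t_i$, guess the first marked traversal of its route, say from $u_i$ to $s_i$. Pay for this traversal and for a shortest path from $t_i$ to $u_i$. Altogether there are at most $(2m+1)^k$ guesses.

It remains to find walks from $s_i$ to $t_i$, possibly empty, that cover the set $R'$ of the other required edges at minimum cost. Any such walks yield a feasible MDRPP solution, and the right guess yields an optimal one.

Fix a guess. Let $W$ consist of the vertices $s_i,t_i$ and the ends of the edges of $R'$. The graph $(W,R')$ has at most $p+2k$ components. Attach a pair of legs at $s_i$ and $t_i$ for each $i$.

Create one *stub* for each leg and one for each end of each edge of $R'$, located at the corresponding vertex. There are at most $2m$ stubs. A *link* is a pair of stubs. We regard it as an edge, possibly a loop, between their vertices, and its cost is their distance in $G$.

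For a perfect matching $M$ of the stubs, let $N_M$ be the network on $W$ with edges $R'\cup M$ and the $2h$ legs. It is even. Call $M$ *good* if $N_M$ is grounded and has edge-disjoint paths joining the pairs.

**Proposition 4.1** *The minimum cost of the walks is $c(R')+\min\{c(M):M\text{ good}\}$.*

**Proof:** Given walks, mark one traversal of each edge of $R'$. Each stretch before, between or after the marked traversals, possibly of length zero, joins two stubs. Replacing these stretches by links gives a good matching without increasing the cost. Conversely, given a good matching, apply absorption to its paths and replace each link by a shortest path. ■

Introduce a variable $x_e$ for each link. For a set $A$ of edges and links, let $x^A$ be the product of the variables of the links in $A$. We shall evaluate
$$\Phi=\sum_{M\text{ good}}x^M$$
in characteristic two.

For an edge set $Y$ of $N_M$, let $\rho(M,Y)$ be $0$ if $Y$ is a barrier and $1$ otherwise. Put
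$$\alpha(M,X)=\sum_{Y\subseteq X}\rho(M,Y)\pmod2.$$
Every proper subset of $E(N_M)$ has an even number of supersets in $E(N_M)$. Therefore $\sum_X\alpha(M,X)=\rho(M,E(N_M))$, and
$$\Phi=\sum_{M:\,N_M\text{ grounded}}\ \sum_{X\subseteq E(N_M)}\alpha(M,X)\,x^M.\tag{2}$$
We show next that every non-zero term of (2) has a canonical decomposition along cuts of bounded size.

### 4.2 Frames and profiles

Put $\beta=4kq\,16^q+2k+q$, where $q=q(k)$.

Let $S\subseteq W$ be non-empty, and let $F$ be a set of pairwise disjoint links, each with exactly one stub in $S$. Let $B$ consist of $F$, the edges of $R'$ leaving $S$, and the original legs at $S$. We call $(S,F)$ a *frame* if $|B|\le\beta$.

A *filling* of the frame is a pair $(M,X)$. Here $M$ is a perfect matching of the stubs in $S$ not covered by $F$. Together with the edges of $R'$ inside $S$, it forms a network on $S$ with legs $B$. The set $X$ is any set of edges of this network. A filling is called grounded or connected if its network is.

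Number the links and the edges of $R'$ from $1$ to some $J$, and give number $j$ the auxiliary weight $2^{J+1}+2^j$. Distinct sets then have distinct weights, and sets with fewer elements are lighter. The *profile* of a filling has two parts.

*a) Cuts.* For each non-empty proper subset $B'$ of $B$, record the lightest set $C(B')\subseteq X$ whose deletion separates the legs in $B'$ from those in $B\setminus B'$. Leave $C(B')$ undefined if there is no such set with at most $\beta$ edges.

*b) Routings.* Label legs and edges by vectors of $\mathrm{GF}(2)^h$. For $Y\subseteq X$, let $\Lambda(Y)$ be the set of labellings of $B$ that extend to the edges so that

- at each vertex, the labels of the legs and non-loop edges sum to zero, and
- each edge of $Y$ has at most one non-zero coordinate.

For every set $\Lambda$ of labellings of $B$, record the parity of the number of $Y\subseteq X$ with $\Lambda(Y)=\Lambda$.

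For fixed $k$, a frame has only polynomially many possible profiles.

For the frame $(W,\emptyset)$, consider the labelling that gives the $i$-th unit vector to both legs of the $i$-th pair. It belongs to $\Lambda(Y)$ exactly when $Y$ is not a barrier. Indeed, paths define an extension, and in any extension the support of coordinate $i$ contains a path from $s_i$ to $t_i$. Thus $\alpha(M,X)$ depends only on the profile $\pi$ of $(M,X)$. We write it as $\alpha(\pi)$.

**Proposition 4.2** *Let $(S_1,S_2)$ be a partition of $S$ such that the set $C$ of edges of a filling between the parts lies in $X$, and such that both induced networks have at most $\beta$ legs. The profile of the filling is determined by $C$ and the profiles $\pi_1,\pi_2$ of the two induced fillings. For fixed $k$, it can be computed from them in polynomial time.*

**Proof:** A lightest set separating $B'$ from $B\setminus B'$ is the set of edges between the classes of a two-colouring of $S$ that gives $B'$ one colour and $B\setminus B'$ the other. Enumerate the colours of the ends of the edges of $C$. This colours all legs of both parts. In each part, read from its profile the lightest set separating the two colours, or take the empty set if only one colour occurs. Add the edges of $C$ whose ends differ in colour. The lightest result with at most $\beta$ edges, if there is one, is $C(B')$.

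Next write $Y=Y_1\cup Y_2\cup Y_C$, according to the two parts and $C$. The set $\Lambda(Y)$ is obtained from $\Lambda(Y_1)$, $\Lambda(Y_2)$ and $Y_C$ by enumerating the labels on $C$. The required parities are therefore sums of products of the recorded ones. ■

We denote the resulting profile by $\pi_1\circ\pi_2$.

### 4.3 Canonical decomposition

Call $B'$ *admissible* if $C(B')$ is defined and
$$\max\{|B'|,|B\setminus B'|\}+|C(B')|\le\beta.$$
Fix an order on the subsets of $B$. Suppose that a grounded filling has an admissible set. Let $B'$ be the first one, and put $C=C(B')$.

Delete $C$. By minimality, each edge of $C$ joins a component with a leg in $B'$ to a component with a leg in $B\setminus B'$. Since the filling is grounded, it follows that every component has a leg of $B$. Let $S_1$ be the union of the components with legs in $B'$, and let $S_2=S\setminus S_1$. We call $(S_1,S_2)$ the *canonical split*. The edges between its parts are exactly those of $C$, and each part has at most $\beta$ legs.

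We define *tame* fillings recursively. A filling is tame if it is grounded and either

- it is connected and $X=\emptyset$, or
- it has an admissible set, and both fillings of its canonical split are tame.

The two cases exclude each other.

**Proposition 4.3** *If $N_M$ is grounded and $\alpha(M,X)=1$, then $(M,X)$ is a tame filling of $(W,\emptyset)$.*

**Proof:** Write $N=N_M$. Every $f\in X$ lies in a minimal barrier contained in $X$. Otherwise we would have $\rho(M,Y)=\rho(M,Y\cup\{f\})$ for all $Y\subseteq X\setminus\{f\}$, and hence $\alpha(M,X)=0$. Let $U_f,\bar U_f$ be the sets given for $f$ by Proposition 3.1. Then $f\in\delta(U_f)\subseteq X$ and $|\delta(U_f)|\le q$.

We show by induction on $|S|$ that every non-empty $S$ with $\delta(S)\subseteq X$ and $b(S)\le\beta$ induces a tame filling. The network $N[S]$ is grounded because $N$ is.

Call a partition $(S_1,S_2)$ of $S$ *valid* if each part carries a leg of $N[S]$, all edges between the parts lie in $X$, and $b(S_1),b(S_2)\le\beta$. If a valid partition exists, the legs of $N[S]$ at $S_1$ form an admissible set, and the induction hypothesis applies to both parts of the canonical split. If $N[S]$ is disconnected, a valid partition exists. If it is connected and contains no edge of $X$, the filling is tame by definition.

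Suppose, then, that $N[S]$ is connected, contains an edge $e\in X$, and has no valid partition.

Each of $U_e$ and $\bar U_e$ is connected, meets $S$, and carries a leg of $N$. Hence each of $S\cap U_e$ and $S\cap\bar U_e$ carries a leg of $N[S]$. This partition is not valid, so one of its parts has more than $\beta$ legs. Consequently
$$b(S)>\beta-q.\tag{3}$$

Now let $f\in\delta(S)$. The sets $U_f$ and $\bar U_f$ cover $S$. If both $S\cap U_f$ and $S\cap\bar U_f$ carried at least $q$ legs of $N[S]$, each part would have at most $b(S)-q+q\le\beta$ legs, and the partition would be valid. We may therefore assume that $S\cap U_f$ carries fewer than $q$ legs of $N[S]$.

Add a vertex $z$ to the graph of $N$. For each leg of $N[S]$, add a new edge from its vertex in $S$ to $z$. In this graph, each $U_f$ with $f\in\delta(S)$ is connected, contains one of the at most $2k$ vertices $s_i,t_i$, and has a cut of fewer than $2q$ edges. By K3, there is a family of at most $2k\,16^q$ sets $U'$, avoiding $z$ and with cuts of at most $2q$ edges, such that each $U_f$ lies in one of them.

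If $U_f\subseteq U'$, then $f$ has an end in $U'$. Either $f$ belongs to the cut of $U'$, or both its ends lie in $U'$ and the new edge created for $f$ belongs to that cut. It follows that $|\delta(S)|\le4kq\,16^q$. Hence $b(S)\le4kq\,16^q+2k=\beta-q$, contradicting (3). ■

### 4.4 The recursion

Let $Z(S,F,\pi)$ be the sum of $x^M$ over all tame fillings $(M,X)$ of $(S,F)$ with profile $\pi$. By (2) and Proposition 4.3,
$$\Phi=\sum_\pi\alpha(\pi)\,Z(W,\emptyset,\pi).\tag{4}$$

*a) Profiles with no admissible set.* Let $P(S,F)$ be the sum of $x^M$ over all perfect matchings of the stubs in $S$ not covered by $F$. In characteristic two this is a Pfaffian, so it can be evaluated in polynomial time.

Let $K(S,F)$ be the same sum restricted to matchings whose network is connected. Classifying matchings by the component of a fixed vertex of $S$ gives
$$K(S,F)=P(S,F)-\sum_{S'}K(S',F')\,P(S\setminus S',F\setminus F').\tag{5}$$
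Here $S'$ ranges over the proper subsets of $S$ that contain the fixed vertex and have no edge of $R'$ to $S\setminus S'$. The set $F'$ consists of the links of $F$ with a stub in $S'$.

All connected fillings with $X=\emptyset$ have the same profile $\pi_0$: no cut is defined, and $\Lambda(\emptyset)$ is the set of labellings with sum zero. So, for $\pi$ with no admissible set, $Z(S,F,\pi)$ equals $K(S,F)$ if $\pi=\pi_0$ and $B\ne\emptyset$, and equals zero otherwise.

*b) Other profiles.* Let $B'$ be the first admissible set of $\pi$, and put $C=C(B')$. For a partition $(S_1,S_2)$ of $S$, let $F_j$ be the set of links of $F\cup C$ with a stub in $S_j$. Call the partition *compatible* if

- the legs of $B$ at $S_1$ are exactly those of $B'$,
- every element of $C$ joins $S_1$ to $S_2$, and every edge of $R'$ between the parts lies in $C$, and
- both $(S_1,F_1)$ and $(S_2,F_2)$ are frames.

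**Proposition 4.4** *With this notation,*
$$Z(S,F,\pi)=x^C\sum_{(S_1,S_2)\text{ compatible}}\ \sum_{\pi_1\circ\pi_2=\pi}Z(S_1,F_1,\pi_1)\,Z(S_2,F_2,\pi_2).\tag{6}$$

**Proof:** A tame filling with profile $\pi$ contributes to the right-hand side through its canonical split.

Conversely, take two tame fillings counted on the right, and glue them along $C$, putting $C$ into $X$. The result has profile $\pi$ by Proposition 4.2, so $C$ is its lightest set separating $B'$ from $B\setminus B'$. It is grounded. Indeed, since both parts are grounded, a component without legs would contain an edge of $C$, and that edge could be dropped from $C$.

As shown in Section 4.3, every component left after deleting $C$ then has a leg of $B$. Hence $(S_1,S_2)$ is the canonical split. The glued filling is therefore tame and is counted exactly once. ■

**Proof of Theorem 4.1:** A frame is specified by $F$, the at most $\beta$ edges of $R'$ leaving $S$, and a choice among the components of $(W,R')$ that remain after these edges are deleted. A frame together with a partition in (5) or (6) is specified by at most $2\beta$ edges and links, and by an assignment of at most $p+2k+2\beta$ components to the two parts or to the outside. There are polynomially many profiles. Processing frames by increasing $|S|$, we can thus evaluate (4) at any point of a field of characteristic two with $3^p m^{O_k(1)}$ operations.

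Substitute $x_e=\xi_e\,y^{c(e)}$, with the $\xi_e$ chosen independently and uniformly from a finite field $\mathbb F$ of characteristic two. The resulting polynomial in $y$ has degree at most $m^2c_{\max}$, and is found by interpolation if $|\mathbb F|$ exceeds this number. Every good matching has its own monomial in $\Phi$, of degree at most $m$. By the Schwartz–Zippel lemma, the least exponent of $y$ is the minimum cost of a good matching, except with probability at most $m/|\mathbb F|$.

A link is forbidden by setting $\xi_e=0$. Go through the links, and forbid each one whose removal leaves the minimum unchanged. The remaining links form an optimal good matching. Its edge-disjoint paths are found in polynomial time by [15], and Proposition 4.1 gives the walks. Over all guesses there are $m^{O(k)}$ tests, each made with fresh random values. A field of size $m^{O(k)}(c_{\max}+1)$ makes the total error probability at most $1/3$. This proves *i)*.

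The matching computation works for any non-negative integer link costs. For *ii)*, guess the largest link cost $\lambda$ in an optimal good matching, and forbid all costlier links. If $\lambda>0$, replace each remaining cost $c(e)$ by $\lfloor m\,c(e)/(\varepsilon\lambda)\rfloor$. All costs are now at most $m/\varepsilon$. A matching has at most $m$ links, so a good matching that is optimal for the new costs loses at most $\varepsilon\lambda$ in the original costs. This is at most $\varepsilon$ times the optimum. ■

## 5 Hardness

In the RPP algorithm of [10], the degree of the polynomial is an absolute constant. We show that this cannot be expected for the MDRPP.

**Theorem 5.1** *The MDRPP is W[1]-hard with parameter $k+p$. Unless ETH fails, it has no deterministic algorithm with running time $f(k+p)\,m^{o(k/\log k)}$, for any computable $f$. Both statements hold for instances that satisfy the assumptions of [5] listed in Section 2, have $p=2k$, and have costs between $1$ and $4k$.*

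**Proof:** In Partitioned Subgraph Isomorphism we are given a pattern graph with $r$ edges, and a host graph with a vertex class $V_a$ for each pattern vertex $a$. One vertex must be chosen from each class so that adjacent pattern vertices receive adjacent vertices. This problem is W[1]-hard in $r$, since it contains Multicoloured Clique [2]. Under ETH it has no $f(r)\,n^{o(r/\log r)}$ algorithm, where $n$ is the size of the host [13].

We may assume that the pattern is connected and has minimum degree at least three. To achieve this, remove its isolated vertices and add three universal vertices, with singleton classes, to both graphs. This changes $r$ by a constant factor. We may also assume that there is a host edge for each pattern edge. Number the host vertices, and separately the host edges, by distinct integers in $\{1,\dots,n\}$.

*a) Order constraints.* Treat each pattern edge $ab$ as a variable, whose values are the numbers $x$ of the host edges between $V_a$ and $V_b$. Let $u_a(x)$ be the number of the end of $x$ in $V_a$.

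At each pattern vertex $a$, order the incident variables cyclically. Whenever a variable $\varphi$ is followed by $\psi$, impose the constraint $u_a(x)\le u_a(y)$ on their values $x$ and $y$. The constraints around $a$ force equality, so the system is equivalent to the original instance. There are $2r$ constraints. Each variable occurs in four of them, and two variables share at most one.

For a constraint $\gamma$ as above, define the *positions* of $x$ and $y$ by
$$g(x)=2n\,u_a(x)+x,\qquad g'(y)=2n\,u_a(y)+n+y.$$
These maps are injective and have disjoint ranges. Their values lie strictly between $0$ and $L=2n^2+2n+1$. The constraint holds exactly when $g(x)<g'(y)$.

*b) Construction.* For each constraint $\gamma$, create a required path $P_\gamma$ with vertices $0,\dots,L$.

For each variable, list its constraints as $\gamma_1,\dots,\gamma_4$ and create required paths $A_1,\dots,A_4$, each with vertices $0,\dots,n+1$. Indices are taken modulo four. The *first port* of the variable for $\gamma_j$ is vertex $n+1$ of $A_j$, and its *second port* is vertex $0$ of $A_{j+1}$. For each value $x$, join vertex $x$ of $A_j$ and vertex $x$ of $A_{j+1}$ to the position of $x$ on $P_{\gamma_j}$. These edges are unrequired and are called *jumps*.

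A constraint $\gamma$ on $(\varphi,\psi)$ defines three vertex pairs:

1. vertex $0$ of $P_\gamma$ and the first port of $\varphi$;
2. the second port of $\varphi$ and the second port of $\psi$;
3. vertex $L$ of $P_\gamma$ and the first port of $\psi$.

For each pair $(s,t)$, add a new required path $s',d,t'$, where $d$ is a depot, and add unrequired edges $ss'$ and $tt'$.

The graph is connected, with $k=6r$ and $p=12r$. Unrequired edges cost $1$ and required edges cost $20r+1$. We claim that there is a solution of cost at most $c(R)+20r$ if and only if the constraints are satisfiable.

*c) From routes to values.* In such a solution, every required edge is traversed exactly once. The route of a depot $d$ is non-empty, so it uses both edges at $d$, and no other route visits $d$. The route of $d$ therefore contains $ss'$, $tt'$ and a walk from $s$ to $t$ avoiding all depots. This walk needs at least one jump for a pair of type 1 or 3, and at least two for a pair of type 2.

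This accounts for ten unrequired traversals per constraint, and so exhausts the budget. There are no others. In particular, the walk of type 2 passes through $P_\gamma$, because its two variables share no other constraint.

Each path $A_j$ is thus visited only by the two routes whose ports are its ends. They cover complementary subpaths, so they jump at a common vertex $x_j$, which is a value of the variable.

Let $\gamma$ be the $j$-th constraint of $\varphi$ and the $l$-th constraint of $\psi$. Denote the values just obtained by $x_1,\dots,x_4$ for $\varphi$ and $y_1,\dots,y_4$ for $\psi$. Only the three routes of $\gamma$ visit $P_\gamma$. The first covers the subpath $[0,g(x_j)]$ and the third covers $[g'(y_l),L]$. These subpaths share no edge, and $g$ and $g'$ have disjoint ranges, so $g(x_j)<g'(y_l)$.

The second route covers exactly the rest of $P_\gamma$. Hence
$$\{g(x_{j+1}),\,g'(y_{l+1})\}=\{g(x_j),\,g'(y_l)\}.$$
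By injectivity and disjointness of the ranges, $x_{j+1}=x_j$ and $y_{l+1}=y_l$. Each variable therefore has a single value, and all constraints hold.

*d) From values to routes.* Given satisfying values, use the routes described in c), with all jumps made at these values. They traverse each required edge once and make $20r$ unrequired traversals. ■

Theorem 4.1 relies on the convention that a route may pass through other depots. The next proposition shows that this convention matters.

**Proposition 5.1** *If routes are forbidden to visit other depots, the problem is NP-hard for $k=3$, $p=4$ and costs in $\{0,1\}$.*

**Proof:** Let $G_0$ be a connected cubic graph, and make all its edges required. For $i=1,2,3$, add a depot $d_i$. For each vertex $v$ of $G_0$, add a vertex $v_i$, a required edge $d_iv_i$ and an unrequired edge $v_iv$. Required edges cost one and the others cost zero.

In a solution of cost $|R|$, route $i$ traverses $v_iv$ an odd number of times, and traverses $v_jv$ an even number of times for $j\ne i$. So it uses an odd number of edges of $G_0$ at each vertex $v$. The three routes partition $E(G_0)$, and therefore define a proper 3-edge-colouring. Conversely, given such a colouring, serve each edge $uv$ of colour $i$ by the closed walk $d_i,u_i,u,v,v_i,d_i$. Deciding whether a cubic graph is 3-edge-colourable is NP-complete [11]. ■

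## 6 Conclusions

Requiring a route from every depot makes the rural postman problem W[1]-hard in the number of required components. Nevertheless, the obstructions to splitting a solution into routes have size bounded in terms of the number of depots. For fixed numbers of depots and components, this gives a randomized polynomial algorithm for polynomially bounded costs, and a randomized approximation scheme for general costs.

The bound $q(k)$ and the exponent $a_k$ obtained here are very large, so the algorithm does not compete with branch-and-cut in practice. We leave open whether $q(k)$ can be polynomial, whether randomization can be removed, and whether exact solutions can be found in polynomial time for fixed $k$ and $p$ when costs are written in binary.
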